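\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{Assu}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Eu}{\mathcal{E}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\dv}{\nabla\!\cdot\!}

\begin{document}

\title{One most probable transition pathway determines\\ a generic polynomial stochastic differential equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Most probable transition pathways have been proposed as data for learning stochastic differential equations. In dimension two and higher a pathway visits only a curve in the state space, and it is not clear that it identifies the equation. In this paper, we prove that it does for almost every polynomial drift of any given degree $n\ge3$, reversible or not. An arbitrarily short arc of any nonconstant Onsager--Machlup pathway determines the drift and the diffusion matrix, among polynomial drifts of all degrees and all constant nondegenerate diffusions. The oriented shape of the arc alone determines them up to the unit of time. An analogous result holds in the Freidlin--Wentzell framework. We then show that finitely many samples suffice, with Lipschitz stability, so that the square root of the physics-informed neural network loss bounds the error of the learned equation. The main step is a complete classification of the invariant algebraic subsets of every energy level of the Euler--Lagrange equation.
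\end{abstract}

\noindent\emph{Keywords:} most probable transition pathway; inverse problem; identifiability; invariant algebraic variety; physics-informed neural networks

\section{Introduction}

A noisy system with several metastable states occasionally passes from one to another. The Onsager--Machlup theory \cite{DB} and the Freidlin--Wentzell theory \cite{FW} attach an action to each possible route. A route of least action is called a most probable transition pathway. It solves a deterministic Euler--Lagrange equation, and it can be extracted from experimental recordings without fitting a model \cite{GKAK}.

Several authors have used such a pathway to learn the underlying equation. Ren and Duan \cite{RD} recovered the drift and noise intensity of scalar equations by sparse regression. Chen, Duan, Hu and Li \cite{CDHL} used physics-informed neural networks (PINNs) \cite{RPK}, also in two dimensions. They proved convergence of the loss for the forward problem and studied the inverse problem numerically. For the Maier--Stein system, the pathway between the metastable states revealed only two of four parameters, whereas another pathway revealed all four. This leaves a basic question: does one pathway determine a multidimensional equation, and which of the two outcomes is typical?

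There are identifiability results for deterministic equations. Scholl et al.\ \cite{SBBK} gave criteria in terms of the relations satisfied by the observed solution. Sontag \cite{So} bounded the number of experiments needed to separate parameters that can be separated at all. Boull\'e et al.\ \cite{BHOT} proved that a linearly parameterized analytic system is identified either by almost every input or by none. These results do not answer our question. The initial position and velocity of a transition pathway are selected by the unknown drift, so they may well lie in an exceptional null set. Moreover, the energy is conserved, so position and velocity always satisfy an algebraic relation. One needs a statement about \emph{every} solution of the Euler--Lagrange equation.

Statements of this kind go back to Jouanolou \cite{Jo}. Coutinho and Pereira \cite{CP} showed that very generic foliations of high degree have no proper invariant algebraic subsets of positive dimension; see Jaoui \cite{Ja} for generic polynomial vector fields. Bernstein and Lunts \cite{BL,Lu} studied invariant cones of generic homogeneous Hamiltonians, and Pereira \cite{Pe} studied involutive cones for the Hamiltonian $p\cdot f(x)$. The Euler--Lagrange equations of diffusions form a thin family that these theorems do not cover. We also have to allow subsets that are neither conical nor involutive, at an energy that depends on the drift.

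In this paper, we answer the question for almost every polynomial drift of degree $n\ge3$ in every dimension $d\ge2$. Theorem \ref{T1} shows that, apart from explicit exceptions in the Freidlin--Wentzell case, conservation of energy is the only algebraic relation along a nonconstant pathway. Theorem \ref{T2} deduces that any arc determines the equation. Theorem \ref{T3} gives Lipschitz stability from finitely many samples, and with it an error bound for the inverse method of \cite{CDHL}.

We borrow from \cite{BL,CP} the plan of reducing invariant sets to separatrices at nonresonant singular points and then specializing the coefficients. Here the symplectic structure forces relations among the eigenvalues, and the main work is to prove transcendence of the separatrices within our family, for all energies at once. The sampling argument follows \cite{So}.

Section 2 fixes the setting, and Section 3 states the theorems. Section 4 discusses examples, and Section 5 concludes. The proofs are in Appendix A, with supporting calculations in Appendix B.

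\section{Mathematical setup}

We study the equation
\begin{equation}\label{sde}
dX(t)=f(X(t))\,dt+A^{1/2}dW(t)
\end{equation}
in $\R^d$. Here $f$ is a polynomial vector field, $W$ is a standard Brownian motion, and the diffusion matrix $A$ is constant, symmetric and positive definite. The noise intensity is included in $A$.

\subsection{Action functionals and the Euler--Lagrange equation}

We treat the two frameworks together through the action
\begin{equation}\label{action}
S(z)=\frac12\int_0^T\Big[(\dot z-f(z))\cdot A^{-1}(\dot z-f(z))+\kappa\,\dv f(z)\Big]dt .
\end{equation}
The Onsager--Machlup framework is $\kappa=1$, and the Freidlin--Wentzell framework is $\kappa=0$. The Euler--Lagrange equation is
\begin{equation}\label{EL}
\ddot z=g(z,\dot z;f,A):=B(z)\dot z+A\nabla V(z),
\end{equation}
where
\[
B=Df-A\,Df^{\top}A^{-1},\qquad V=\tfrac12 f\cdot A^{-1}f+\tfrac\kappa2\,\dv f .
\]
We call its solutions \emph{extremals}. They are real analytic. Every most probable transition pathway is an extremal, whatever its endpoints and transition time, and so is every other critical point of \eqref{action} with fixed endpoints.

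Along an extremal, $H(x,v)=\frac12v\cdot A^{-1}v-V(x)$ has a constant value $E$. Thus the vector field $\xi=v\cdot\partial_x+g\cdot\partial_v$ is tangent to the complex energy level
\[
M_E=\{(x,v)\in\C^{2d}:H(x,v)=E\}.
\]
An algebraic set is \emph{invariant} if the local flow of $\xi$ preserves it. Irreducible components, singular loci and intersections of invariant sets are invariant.

\subsection{Generic drifts}

The substitution $x\mapsto A^{-1/2}x$ preserves the form of \eqref{action} and reduces to $A=I$.

\begin{Assu}\label{A1}
We have $d\ge2$ and $n\ge3$. After the reduction to $A=I$, one of the following holds.
\begin{enumerate}
\item (General case) The field $f$ has degree $n$, and the coefficients of all monomials of degree at most $n$ in its components are algebraically independent over $\Q$.
\item (Reversible case) We have $f=\nabla U$ with $\deg U=n+1$, and the coefficients of all monomials of degree $1,\dots,n+1$ in $U$ are algebraically independent over $\Q$.
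\end{enumerate}
\end{Assu}

For each $A$, and in each of the two spaces of drifts, this excludes countably many hypersurfaces. It therefore holds for Lebesgue almost every drift.

An extremal is \emph{informative} if it is nonconstant and, when $\kappa=0$, does not solve $\dot z=f(z)$ nor, in the reversible case, $\dot z=-f(z)$. In the Onsager--Machlup framework every nonconstant extremal is informative.

\section{Methodology}

\subsection{Forward problem: algebraic relations along a pathway}

If a polynomial $Q$ vanishes on an extremal, then adding $Q^3$ times any polynomial field to $f$ preserves that extremal. So identification requires that no such $Q$ exists. Our first theorem says more.

\begin{thm}\label{T1}
Suppose Assumption \ref{A1} holds, and let $E\in\C$. Every irreducible invariant algebraic subset of $M_E$ of positive dimension is one of the following:
\begin{enumerate}
\item[(i)] the whole level $M_E$;
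\item[(ii)] the graph $\{v=f(x)\}$, when $\kappa=E=0$;
\item[(iii)] the graph $\{v=-f(x)\}$, when $\kappa=E=0$ in the reversible case.
\end{enumerate}
Consequently, if $z$ is an informative extremal of energy $E$ and a polynomial $Q(x,v)$ vanishes on $(z(t),\dot z(t))$ for $t$ in an open interval, then $H-E$ divides $Q$.
\end{thm}
\begin{proof}
See Appendix \ref{P1}.
\end{proof}

\subsection{Inverse problem: uniqueness from one arc}

The competing equation in the next theorem need not be generic or reversible, and its degree is arbitrary.

\begin{thm}\label{T2}
Suppose Assumption \ref{A1} holds, and let $z$ be an informative extremal of $(f,A)$. Let $\tilde z$ be an extremal, in the same framework, for a real polynomial drift $\tilde f$ and a positive definite matrix $\tilde A$. Assume that $z=\tilde z\circ\chi$ on an open interval, where $\chi\in C^2$ and $\chi'>0$. Then $\chi'$ is a constant $c$, and the following hold.
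\begin{enumerate}
\item[(i)] In the Onsager--Machlup framework, $f=c\tilde f$ and $A=c\tilde A$. In particular, $z=\tilde z$ on an open interval implies $(f,A)=(\tilde f,\tilde A)$.
\item[(ii)] In the Freidlin--Wentzell framework, $\tilde A$ is a multiple of $A$. Moreover, $f=c\tilde f$ in the general case and $f=\pm c\tilde f$ in the reversible case.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix \ref{P2}.
\end{proof}

\begin{rem}
None of the remaining ambiguities can be removed. The factor $c$ is a change of the unit of time. For $\kappa=0$, equation \eqref{EL} does not depend on the scale of $A$ or on the sign of a reversible drift. The solutions of $\dot z=f(z)$ are Freidlin--Wentzell extremals for every $A$, which is why they are excluded.
\end{rem}

\subsection{Inverse problem: stability of the PINN method}

We now take $\kappa=1$ and fix $n'\ge n$. Let $\Theta$ be the set of pairs $\tilde\theta=(\tilde f,\tilde A)$ with $\deg\tilde f\le n'$ and $\tilde A$ positive definite, so that
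\[
\dim\Theta=d\binom{n'+d}{d}+\frac{d(d+1)}2 .
\]
The true parameter is $\theta=(f,A)$. Given observations $z_i$ at times $t_i$ and a weight $\lambda_d>0$, the loss of \cite{CDHL}, with Lebesgue measure for the residual, is
\begin{equation}\label{loss}
\operatorname{Loss}(h,\tilde\theta)=\|\ddot h-g(h,\dot h;\tilde\theta)\|_{L^2(0,T)}^2+\frac{\lambda_d}{N}\sum_{i=1}^N|h(t_i)-z_i|^2 .
\end{equation}
Here $h$ is a neural network, or any other $C^2$ function from $[0,T]$ to $\R^d$.

\begin{thm}\label{T3}
Suppose Assumption \ref{A1} holds. Let $z$ be a nonconstant Onsager--Machlup extremal on $[0,T]$, and let $N>\dim\Theta+2d$. For almost every $(t_1,\dots,t_N)\in[0,T]^N$, the following hold.
\begin{enumerate}
\item[(i)] If $\tilde z$ is an extremal of $\tilde\theta\in\Theta$ on $[0,T]$ and $\tilde z(t_i)=z(t_i)$ for all $i$, then $\tilde\theta=\theta$ and $\tilde z=z$.
\item[(ii)] For every compact $\Theta_0\subset\Theta$ and every $R_0>0$, there is a constant $C_0$ such that
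\begin{equation}\label{stab}
|\tilde\theta-\theta|+\|h-z\|_{C^1}\le C_0\big(\operatorname{Loss}(h,\tilde\theta)^{1/2}+\eta\big)
\end{equation}
whenever $\tilde\theta\in\Theta_0$, $\|h\|_{C^1}\le R_0$ and $\max_i|z_i-z(t_i)|\le\eta$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix \ref{P3}.
\end{proof}

\begin{rem}
(i) The constant $C_0$ does not depend on the network. Since $\operatorname{Loss}(z,\theta)\le\lambda_d\eta^2$, networks that approximate $z$ well enough in $C^2$ achieve a loss of order $\eta^2$. Any admissible pair with such a loss recovers the equation with error $O(\eta)$.

(ii) For fixed $n'$, exact identification holds on an open dense set of drifts. Indeed, two polynomial vector fields have the same solution through a point exactly when all iterated derivatives of the coordinates agree there. By Hilbert's basis theorem, finitely many of these conditions suffice, uniformly in the coefficients. Hence the drifts $f$ for which $(f,A)$ shares a nonconstant extremal with another element of $\Theta$ form a semialgebraic set. It is null by Theorem \ref{T2}, so it lies in an algebraic hypersurface.
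\end{rem}

\section{Examples}

\subsection{Stochastic Maier--Stein system}

The gradient form of the Maier--Stein system \cite{MS} considered in \cite{CDHL} has drift
\[
f(x,y)=(\lambda_1x+\lambda_2x^3+\lambda_3xy^2,\ \lambda_3x^2y+\lambda_4y),\qquad \lambda_1=1,\quad\lambda_2=\lambda_3=\lambda_4=-1 .
\]
The Freidlin--Wentzell extremals on the symmetry axis $y=0$ do not depend on $\lambda_3$ or $\lambda_4$, as observed there. The Onsager--Machlup extremals on that axis do not depend on $\lambda_4$. Thus some genericity assumption is necessary.

Our results show that this failure is exceptional. The stable states $(\pm1,0)$ are hyperbolic, so they persist under small perturbations of degree at most three. For almost every such perturbation, every Onsager--Machlup pathway between them determines all $20$ drift coefficients and the $3$ entries of $A$. By Theorem \ref{T3}, $28$ samples at independent uniformly distributed times almost surely suffice.

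\subsection{Instantons and quasi-potentials}

Consider the general case with $\kappa=0$. Every extremal of positive action is informative, including an instanton defined on an infinite time interval. By Theorem \ref{T2}, the oriented shape of any arc of it determines the drift up to a positive factor.

The quasi-potential solves $\frac12\nabla\Psi\cdot A\nabla\Psi+f\cdot\nabla\Psi=0$ where it is smooth. Under the same assumption, this equation has no nonconstant semialgebraic $C^2$ solution on any ball, and in particular no nonconstant polynomial or rational one. Otherwise $\Psi$ would be analytic with $\nabla\Psi\ne0$ on a smaller ball. The Zariski closure of the graph $\{v=f+A\nabla\Psi\}$ would then be an irreducible invariant subset of $M_0$ of dimension $d$, different from $\{v=f\}$. Theorem \ref{T1} excludes this.

\section{Conclusion}

A single most probable transition pathway identifies almost every polynomial stochastic differential equation of degree at least three with additive nondegenerate noise. In the Onsager--Machlup framework it also reveals the noise intensity, and finitely many samples give a Lipschitz stable reconstruction.

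The proof does not cover quadratic drifts. For linear drifts Theorem \ref{T2}(i) is false, since $\dv f$ is constant and the scale of $A$ drops out of \eqref{EL}. The constant in \eqref{stab} is obtained by compactness and may be large, and we do not address convergence of the training algorithm.

\appendix
\section{Detailed proofs of the theorems}

Throughout, $A=I$, $m=n+1$, and $F$ is the homogeneous part of $f$ of degree $n$. For complex vectors, $|v|^2$ means $v\cdot v$. We number the coordinates as $x=(x_0,\dots,x_{d-1})=(r,x')$.

\subsection{Proof of Theorem \ref{T1}}\label{P1}

In this subsection we work over $\C$ and also allow $\kappa=-1$.

The map $DF^\top F$ vanishes only at the origin. Indeed, its resultant is a polynomial over $\Q$ in the coefficients of $F$, and it is nonzero for the gradient field $(x_0^n,\dots,x_{d-1}^n)$. In particular, the components of $F$ form a regular sequence. It follows that for every polynomial field $b$,
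\begin{equation}\label{koszul}
\deg b<n\quad\text{and}\quad\deg(\pm2f\cdot b+|b|^2)<n\quad\Longrightarrow\quad b=0 .
\end{equation}
Otherwise the leading part $b_*$ would satisfy $F\cdot b_*=0$, whereas all such relations are generated by the Koszul relations $F_ie_j-F_je_i$, which have degree $n$.

\medskip\noindent\textbf{Compactification.}
Give $u$ and $x$ weight $1$, and give $v$ weight $n$. Let $\overline M$ be the closure of $M_E\subset\{u=1\}$ in the weighted projective space with coordinates $(u:x:v)$. Its part at infinity is
\[
Y=\{u=0,\ |v|^2=|F(x)|^2\},\qquad\dim Y=2d-2 .
\]
Both $M_E$ and $Y$ are irreducible, since $|v|^2-R(x)$ is irreducible whenever $R\ne0$ and $d\ge2$. Put $Z^\pm=\{u=0,\ v=\pm F(x)\}\subset Y$.

We homogenize $\xi$ with the constant $u$, and call a subset of $\overline M$ invariant if its affine cone is. On $u=0$, with $p=v-F(x)$, the field becomes
\[
\xi_0:\qquad \dot x=p+F(x),\qquad\dot p=-DF(x)^\top p .
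\]
This is the Hamiltonian field of $H_0=\frac12|p|^2+p\cdot F$. So $Z^+$ is invariant, and in the reversible case $Z^-$ is too. The Euler field $\Eu=x\cdot\partial_x+nv\cdot\partial_v$ satisfies $[\Eu,\xi_0]=(n-1)\xi_0$.

A \emph{balance} is a point of $Y$ at which $\xi_0$ is proportional to $\Eu$. As $\xi_0$ vanishes only at the origin, a balance has a representative with $\xi_0=\Eu$, that is,
\begin{equation}\label{balance}
v=x\ne0,\qquad (DF(x)^\top+nI)(x-F(x))=0 .
\end{equation}
It has \emph{type I} if $F(x)=x$. It has \emph{type I$^-$} if we are in the reversible case and $F(x)=-x$. All other balances have \emph{type II}. In the reversible case, replacing $(f,\kappa)$ by $(-f,-\kappa)$ preserves $\xi$, exchanges $Z^+$ with $Z^-$, and exchanges types I and I$^-$. We therefore state the lemmas for types I and II.

The first lemma is Bott's vanishing argument \cite{Bo}, applied as in \cite{CP}. We include the proof because of the weights.

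\begin{lem}\label{L1}
Every invariant algebraic subset of $\overline M$ of positive dimension contains a balance.
\end{lem}
\begin{proof}
Its cone meets $\{u=0\}$ in a $\xi_0$-invariant cone of positive dimension. Inside the latter, choose an irreducible invariant cone $\mathcal N$ of least positive dimension $k+1$. Its singular locus is an invariant cone of smaller dimension, so $\mathcal N\setminus0$ is smooth. Thus $O=(\mathcal N\setminus0)/\C^*$ is a compact complex orbifold of dimension $k$.

Suppose that $\xi_0$ and $\Eu$ are independent everywhere on $\mathcal N\setminus0$, so that $k\ge1$. A partition of unity gives a smooth $\C^*$-invariant $(1,0)$-form $\alpha$ with $\alpha(\Eu)=1$ and $\alpha(\xi_0)=0$. The form $d\alpha$ descends to $O$, where $(d\alpha)^k=(\bar\partial\alpha)^k$ by type. Since $\xi_0$ is holomorphic, $\iota_{\xi_0}\bar\partial\alpha=0$. Hence $(d\alpha)^k=0$.

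Now let $\alpha_0=\frac1n\partial\log(\|x\|^{2n}+\|v\|^2)$, with Hermitian norms. This form is also invariant and has $\alpha_0(\Eu)=1$. So $\alpha-\alpha_0$ descends to $O$, and Stokes' theorem gives $\int_O(d\alpha_0)^k=0$. But $d\alpha_0$ is a nonzero multiple of the pullback of the Fubini--Study form under the finite map $(x:v)\mapsto(x^{\otimes n}:v)$. This is a contradiction.
\end{proof}

In the chart $r\ne0$ we use the coordinates $u=1/r$, $y=x'/r$ and $w=(w_0,w')=v/r^n$. We rescale the field to $\D=-(r/v_0)\xi$. Then
\begin{equation}\label{D}
\D u=u,\qquad\D y=y-w'/w_0,\qquad\D w=nw-u^{2n-1}g/w_0 ,
\end{equation}
and $u^{2n-1}g$ is a polynomial in $(u,y,w)$. Where $w_0\ne0$, the variety $\overline M$ is smooth and $\D$ is regular. The balances in this chart are zeros of $\D$.

For each type, let $\Sc$ be the variety of all complex pairs $(F,x)$ satisfying \eqref{balance} with that type, where $F$ is required to be a gradient in the reversible case. A point of $\Sc$ is \emph{generic} if it lies in no proper subvariety defined over $\Q$. Appendix \ref{B} constructs \emph{test pairs} $(F,e_0)\in\Sc$, depending on a vector $\rho\in\C^{d-1}$ and a cubic form $C(y)$.

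\begin{lem}\label{L2}
The variety $\Sc$ is irreducible. Under Assumption \ref{A1}, each balance $s$ gives a generic point of $\Sc$ and has $r\ne0$. The eigenvalues of $\D$ on $T_s\overline M$ are
\[
1,\qquad\rho_j,\qquad\rho_j'=m-\rho_j\qquad(1\le j\le d-1),
\]
where $\rho_1,\dots,\rho_{d-1}$ are algebraically independent over $\Q$. For type I, they can be labeled so that the $\rho_j$ are the eigenvalues on $T_sZ^+$.
\end{lem}
\begin{proof}
For fixed $x\ne0$, the linear map $F\mapsto J=DF(x)$ is onto all matrices, or onto all symmetric matrices in the reversible case. Also $F(x)=Jx/n$. For type I, the condition $F(x)=x$ makes $\Sc$ an affine bundle over $\C^d\setminus0$, with fibers of codimension $d$ in the space of fields $F$.

For type II, put $p=x-F(x)$ and $q=2x-p$. In the general case $x,p\ne0$, and the conditions are $Jx=n(x-p)$ and $J^\top p=-np$. In the reversible case the conditions are $Jp=-np$ and $Jq=nq$ with $p,q\ne0$, so $p$ and $q$ are independent. In both cases the linear system for $J$ has rank $2d-1$, and it is solvable exactly when $p\cdot q=0$. So $\Sc$ is an affine bundle, with fibers of codimension $2d-1$, over an open subset of an irreducible quadric of dimension $2d-1$.

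Thus $\Sc$ is irreducible, and its dimension is the number of free coefficients of $F$. Comparing transcendence degrees shows that our pair $(F,x)$ is generic. It has $r\ne0$ because the test pairs do.

The pairing of the eigenvalues is the classical pairing of Kovalevskaya exponents (see \cite{Yo}). Let $K$ be the derivative of $\Eu-\xi_0$ at the representative \eqref{balance}. The symplectic form $\varpi=dp\wedge dx$ has weight $m$, so
\[
\varpi(K\cdot,\cdot)+\varpi(\cdot,K\cdot)=m\varpi .
\]
Hence the eigenvalues of $K$ come in pairs with sum $m$. One pair is accounted for by $K\Eu=(1-n)\Eu$ and $dH_0\circ K=2n\,dH_0$. The other pairs are the eigenvalues on $T_sY=\ker dH_0/\C\Eu$, where $K$ induces the linear part of $\D$. The last eigenvalue $1$ comes from $\D u=u$.

The elementary symmetric functions of the products $\rho_j\rho_j'$ are regular functions on $\Sc$ defined over $\Q$. They take arbitrary values on the test pairs. So they are algebraically independent at a generic point, and hence so are the $\rho_j$. Finally, $\varpi$ vanishes on $\{p=0\}$ but not on two eigenvectors from the same pair. Therefore $T_sZ^+$ carries exactly one eigenvalue from each pair.
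\end{proof}

For each eigenvalue $\lambda$, none of $2\lambda,3\lambda,\dots$ is an eigenvalue. So each eigenvector for $\lambda$ determines a unique formal curve $\gamma(\tau)$ through $s$ that has this initial derivative and solves $\lambda\tau\gamma'=\D(\gamma)$. We call it the \emph{$\lambda$-separatrix}. For $\lambda\ne1$ it lies in $Y$, and for type I the $\rho_j$-separatrices lie in $Z^+$. The $1$-separatrix is parameterized by $u$.

\medskip\noindent\textbf{Specialization.}
The generic points of $\Sc$ are conjugate under field automorphisms of $\C$, and they are dense in the Euclidean topology. Near a point where $1,\rho_1,\dots,\rho_{d-1}$ are linearly independent over $\Q$, the eigenvectors and each Taylor coefficient of a separatrix vary continuously. Suppose that a nontrivial polynomial relation of degree at most $\nu$ holds along a separatrix at one generic point. Then such a relation holds at every generic point. Normalizing its coefficients and passing to a subsequence, we obtain one at every test pair with this independence property. For type I, the process preserves whether or not the separatrix is tangent to $Z^+$.

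\begin{lem}\label{L3}
At a balance of type II, all $\rho_j$- and $\rho_j'$-separatrices are Zariski dense in $Y$. At a balance of type I, the $\rho_j'$-separatrices are Zariski dense in $Y$, and the $\rho_j$-separatrices are Zariski dense in $Z^+$.
\end{lem}
\begin{proof}
\emph{Step 1: reduction.} It suffices to prove algebraic independence along the separatrix of the $2d-2$ functions $y,\D y$, or of the $d-1$ functions $y$ in the case of $Z^+$. Absence of a relation of degree at most $\nu$ means that some minor in the Taylor coefficients of the monomials is nonzero. On the test pairs these minors are rational functions of $(\rho,C)$. It is enough to find, for each separatrix and each $\nu$, a minor that is not identically zero. Then one test pair avoids the zeros of all of them and all rational relations among $1,\rho_1,\dots,\rho_{d-1}$, and specialization applies.

The scaled separatrices of Appendix \ref{B} have coefficients that are polynomial in $\delta$. So we may check the minors at $\delta=0$, that is, for the systems \eqref{modelI} and \eqref{modelII} with $\beta=0$. There $(y,\D y)$ and $(y,P)$ generate the same algebra. By the symmetry of these systems we may consider only the eigenvalues $\rho_1$ and $\rho_1'$, and for type II only $\rho_1'$.

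Take $C=\frac13y_1^3+\epsilon y_1^2\sum_{j\ge2}y_j$, replace $(y_j,P_j)$ by $(\epsilon y_j,\epsilon P_j)$ for $j\ge2$, and let $\epsilon\to0$. In the same way, it suffices to treat
\begin{equation}\label{tri}
(\D-\rho_j)y_j=-P_j-\mathsf a,\qquad(\D-\rho_j')P_j=\mathsf b\qquad(1\le j\le d-1).
\end{equation}
Here $(\mathsf a,\mathsf b)=(y_1^2,\,2y_1P_1)$ for type I, and $(\mathsf a,\mathsf b)=(0,\,y_1^2)$ for type II. We prove independence over the rational function field $\mathbb K=\C(\rho_1,\dots,\rho_{d-1})$.

\emph{Step 2: a form of Eisenstein's theorem.} Let $g_1,\dots,g_l,h\in\mathbb K[[\tau]]$. Suppose there are infinitely many hyperplanes in $\C^{d-1}$ along which some coefficient of $h$ has a pole, while no coefficient of any $g_i$ has one. Then $h$ is transcendental over $\mathbb K(g_1,\dots,g_l)$.

To see this, suppose that a polynomial $Q$ over $\mathbb K[g_1,\dots,g_l]$ satisfies $Q(h)=0$ and $Q'(h)=c\tau^e+\cdots$ with $c\ne0$. Let $h_{<k}$ be the truncation of $h=\sum h_k\tau^k$. For $k>e$, Taylor's formula shows that the coefficient of $\tau^{k+e}$ in $Q(h_{<k})$ is $-ch_k$. By induction, all $h_k$ lie in the ring generated by the coefficients of the $g_i$ and finitely many elements of $\mathbb K$. This contradicts the hypothesis.

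\emph{Step 3: the separatrix with $\lambda=\rho_1'$.} Here $\D=\lambda\tau\,d/d\tau$ and $\rho_1=m-\lambda$. Let a subscript $k$ denote the coefficient of $\tau^k$. We take $P_{1,1}=1$ and $y_{1,1}=1/(\rho_1-\lambda)$, and the other first coefficients vanish. For $k\ge2$,
\begin{equation}\label{rec}
P_{j,k}=\frac{\mathsf b_k}{k\lambda-\rho_j'},\qquad y_{j,k}=\frac{P_{j,k}+\mathsf a_k}{\rho_j-k\lambda}.
\end{equation}
If $0<\lambda<m/k$, then $\rho_1-i\lambda>0$ for $i<k$. By induction, $y_{1,i}$ for $i<k$ and $P_{1,i}$ for $i\le k$ are then finite and positive, and
\begin{equation}\label{pos}
\mathsf a_k\ge0,\qquad\mathsf b_k>0\qquad(0<\lambda<m/k).
\end{equation}
In particular, $y_{1,k}$ has a pole along $\lambda=m/(k+1)$.

Expand $y_1$ in powers of $P_1$. The $k$th coefficient is $y_{1,k}$ plus a polynomial in the $y_{1,i}$ with $i<k$ and the $P_{1,i}$ with $i\le k$. It therefore has the same pole. By Step 2, with $P_1$ as the variable, $P_1$ and $y_1$ are algebraically independent.

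Now adjoin $P_2,y_2,P_3,y_3,\dots$ in this order. Let $j\ge2$. By \eqref{rec} and \eqref{pos}, $P_{j,k}$ has a pole along $\rho_j'=k\lambda$, while the earlier series do not depend on $\rho_j$. Along $\rho_j=k\lambda$, the earlier series and $P_j$ have no pole, and the numerator of $y_{j,k}$ restricts to
\[
\frac{\mathsf b_k}{2k\lambda-m}+\mathsf a_k .
\]
This is not identically zero, because by \eqref{pos} it has a pole at $\lambda=m/(2k)$. So $y_{j,k}$ has a pole along $\rho_j=k\lambda$. Step 2 applies at each stage, and all $2d-2$ series are independent.

\emph{Step 4: type I with $\lambda=\rho_1$.} Here $P=0$ and $y_1=\tau/(1+\tau/\rho_1)$, so $\mathsf a_k\ne0$ for all $k\ge2$. For $j\ge2$ we have $y_{j,k}=\mathsf a_k/(\rho_j-k\rho_1)$. Step 2 shows that $y_1,\dots,y_{d-1}$ are independent.
\end{proof}

The remaining separatrix depends on the energy, which is not assumed generic. We deal with this by a codimension argument.

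\begin{lem}\label{L4}
For every $E\in\C$ and every balance, the component $y_1(u)$ of the $1$-separatrix is transcendental over $\C(u)$.
\end{lem}
\begin{proof}
\emph{Step 1: reduction.} Suppose that $u$ and $y_1(u)$ satisfy a relation of degree at most $\nu$. Keep $(F,x)$ fixed and let $\ell=(f-F,E,\kappa)$ vary over its complex vector space, with $f-F$ a gradient in the reversible case. Let $l$ be the number of free coefficients of $f-F$, so that this space has dimension $l+2$.

Give weight $i$ to the coefficients of degree $n-i$ in $f$, weight $2n$ to $E$, and weight $n+1$ to $\kappa$. A parameter of weight $i$ enters \eqref{D} and the equation of $\overline M$ only through its product with $u^i$. Hence the $k$th coefficient of $y_1(u)$ is a polynomial of weight $k$ in $\ell$. The set $\mathcal B$ of parameters admitting a relation of degree at most $\nu$ is defined by minors in these coefficients. It is thus a weighted algebraic cone defined over $\Q(F,x)$.

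The point $x$ is algebraic over $\Q(F)$, so the coefficients of the true $f-F$ are algebraically independent over $\Q(F,x)$. Hence the slice of $\mathcal B$ at the true value of $\kappa$ has dimension at least $l$. If that value is nonzero, scaling gives a component of $\mathcal B$ of dimension at least $l+1$, which contains the origin. In either case, $\mathcal B\cap\{\kappa=0\}$ is a cone of codimension at most one in $\{\kappa=0\}$. By conjugation, the same holds at every generic point of $\Sc$.

The lower order terms of the test drifts form a plane in $\{\kappa=E=0\}$, with coordinates $\beta=(\beta_2,\beta_3)$ of weights $2$ and $3$. By the dimension count, $\mathcal B$ contains a nonzero point of this plane, and by scaling it contains points of every Hermitian norm. Fix algebraically independent numbers $\rho_j$ and $\delta>0$, and specialize to the test pair with cubic form $y_1^3/(3\delta)$. By compactness, there is $\beta$ with $\|\beta\|=1$ such that the test drift with lower order terms $\delta\beta$ admits a relation of degree at most $\nu$.

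Rescale as in Appendix \ref{B}, normalize the relation, and let $\delta\to0$ along a subsequence. By \eqref{modelI} and \eqref{modelII}, there is a nonzero $\beta(u)=\beta_2u^2+\beta_3u^3$ such that the unique power series solution of
\begin{equation}\label{scalar}
L(\D)y=-y^2-\beta(u),\qquad y(0)=0,\qquad\D=u\frac d{du},
\end{equation}
is algebraic. Here $L(e)=e-\rho_1$ for type I, and $L(e)=(e-\rho_1)(e-\rho_1')$ for type II.

\emph{Step 2: an algebraic solution is rational.} All branches of $y$ solve the differential equation. Suppose there is ramification over a point $u_0\in\C$, and take two distinct conjugate Puiseux expansions $y_a,y_b$ there. Their terms with integer exponents agree. So $\Delta=y_a-y_b$ has an order $e\in\Q\setminus\mathbb Z$, and
\begin{equation}\label{diff}
L(\D)\Delta=-(y_a+y_b)\Delta .
\end{equation}

Let $u_0=0$. Then $y_a$ is bounded, since otherwise $y_a^2$ dominates \eqref{scalar}. The value $c=y_a(0)=y_b(0)$ satisfies $L(0)c=-c^2$, and \eqref{diff} gives $L(e)=-2c\in\{0,2L(0)\}$. This means $e=\pm\rho_1$ for type I and $e(e-m)=\pm\rho_1\rho_1'$ for type II. Both are impossible, as $\rho_1$ is transcendental.

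Let $u_0\ne0$, and use the local coordinate $t=\log(u/u_0)$, so that $\D=d/dt$. If $y_a$ is bounded, \eqref{diff} gives $e\in\{0,1\}$. If it is unbounded, the leading terms of \eqref{scalar} give $y_a,y_b\sim1/t$ for type I and $y_a,y_b\sim-6/t^2$ for type II. Then \eqref{diff} gives $e=-2$ or $e(e-1)=12$, respectively. In every case $e$ is an integer, a contradiction.

So $y$ is unramified over $\C$, and hence rational.

\emph{Step 3: there is no rational solution.} Since $\beta\ne0$, we have $y\sim cu^k$ at infinity with $c\ne0$ and $k\ge1$. As $L(\D)y=O(u^k)$, equation \eqref{scalar} gives $\deg\beta=2k$. Thus $\beta_3=0$ and $k=1$. But then $y(-u)$ also solves \eqref{scalar}, so $y$ is even by uniqueness. This contradicts $k=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $\Gamma\subset\overline M$ be an irreducible invariant algebraic set of positive dimension that does not contain $Y$. Below, $Z^-$ occurs only in the reversible case.

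\emph{Step 1: local structure.} Let $s\in\Gamma$ be any balance; one exists by Lemma \ref{L1}. By Lemma \ref{L2}, no eigenvalue at $s$ is a sum of two or more eigenvalues, repetitions allowed. Poincar\'e's formal linearization theorem gives formal coordinates $(u,\zeta_j,\zeta_j')$ with
\[
\D u=u,\qquad\D\zeta_j=\rho_j\zeta_j,\qquad\D\zeta_j'=\rho_j'\zeta_j' .
\]
The coordinate axes are the separatrices.

The ideal $\mathcal I$ of $\Gamma$ in the completed local ring is radical, closed and stable under $\D$. So it contains the eigencomponents of each of its elements. The monomial $u^a\zeta^b\zeta'^c$ has eigenvalue
\[
a+m\sum_jc_j+\sum_j(b_j-c_j)\rho_j .
\]
Hence each power $\zeta_j^k$ or $\zeta_j'^k$ is the only monomial with its eigenvalue. If the $\zeta_j$-axis is not in $\Gamma$, some element of $\mathcal I$ contains a term $\zeta_j^k$. Then $\zeta_j^k\in\mathcal I$, and so $\zeta_j\in\mathcal I$. The same holds for $\zeta_j'$.

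If all $\zeta_j$ and $\zeta_j'$ were in $\mathcal I$, then $\Gamma$ would be an algebraic curve containing the $1$-separatrix, contrary to Lemma \ref{L4}. So $\Gamma$ contains a separatrix lying in $Y$. By Lemma \ref{L3}, $s$ has type I or I$^-$, the set $\Gamma$ contains the corresponding $Z^\pm$, and all $\zeta_j'$ are in $\mathcal I$. This leaves two possibilities:
\begin{itemize}
\item[(a)] $\Gamma=Z^\pm$;
\item[(b)] $\dim\Gamma=d$ and $\mathcal I=(\zeta_1',\dots,\zeta_{d-1}')$, so $\Gamma$ is smooth at $s$ with local coordinates $(u,y)$.
\end{itemize}
In particular,
\begin{equation}\label{atinf}
\text{if }\Gamma\subset Y,\text{ then }\Gamma=Z^+\text{ or, in the reversible case, }\Gamma=Z^- .
\end{equation}

\emph{Step 2: $\Gamma$ is a graph.} Now let $\Gamma$ be the closure of a proper irreducible invariant subset of $M_E$ of positive dimension. For reasons of dimension it does not contain $Y$, so (b) holds at each of its balances. The components of $\Gamma\cap Y$ have dimension $d-1\ge1$, and by \eqref{atinf} they are among $Z^\pm$.

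Therefore $\Gamma$ avoids $\{u=0,x=0\}$, and the projection $(u:x:v)\mapsto(u:x)$ is a finite map from $\Gamma$ onto $\mathbb P^d$. The fiber through a balance has at most one point on each of $Z^\pm$, and these points are balances. By (b), the projection is a local isomorphism at each of them. Its degree is thus one or two.

Suppose the degree is two, and let $v^\pm(x)$ be the two values of $v$ over $x\in\C^d$. Then $v^++v^-$ and
\[
Q=\tfrac14(v^+-v^-)(v^+-v^-)^\top
\]
are polynomials in $x$. The two sheets are asymptotic to $\pm F$, so $Q$ has leading part $FF^\top$. Since $F_0$ and $F_1$ are coprime, so are $Q_{00}$ and $Q_{11}$. From $Q_{00}Q_{11}=Q_{01}^2$ we see that $Q_{00}$ is a square. Then $v^+$ and $v^-$ are rational functions of $x$, which contradicts the irreducibility of $\Gamma$.

So the degree is one, and $\Gamma$ is the closure of a polynomial graph $v=\pm f+b$ with $\deg b<n$. The equation of $M_E$ becomes
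\[
\pm2f\cdot b+|b|^2=\kappa\,\dv f+2E .
\]
By \eqref{koszul}, $b=0$. As $\dv f$ is not constant, $\kappa=E=0$. This proves the classification.

\emph{Step 3: extremals.} The Zariski closure of an arc of $(z,\dot z)$ is invariant, and it is irreducible by analyticity. For an informative extremal it has positive dimension and is not one of the graphs (ii), (iii). So it equals $M_E$. Since $H-E$ is irreducible, the last assertion follows.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}\label{P2}

\emph{Step 1: the diffusion matrix and the time change.} Shrink the interval so that $v=\dot z\ne0$. Put
\[
R=2(V+E),\qquad\tilde R=2(\tilde V+\tilde E),\qquad G(v)=v\cdot\tilde A^{-1}v .
\]
Along the arc, $R$ and $\tilde R$ are positive, $|v|^2=R$ and $\chi'^2=G(v)/\tilde R$. Differentiate $z=\tilde z\circ\chi$ twice and take the exterior product with $v$. This gives
\begin{equation}\label{wedge}
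v\wedge\Big(Bv+\frac12\nabla R-\frac{G(v)}{2\tilde R}\tilde A\nabla\tilde R\Big)=\Big(\frac{G(v)}{\tilde R}\Big)^{1/2}v\wedge\tilde Bv .
\end{equation}
The square of each component of \eqref{wedge} is a rational identity along the arc. By Theorem \ref{T1}, it holds on $M_E$.

Fix a real $x$ in a ball where $R,\tilde R>0$ and $\nabla R\ne0$. On the connected real sphere $|v|^2=R(x)$, both sides of \eqref{wedge} are analytic, so each component holds up to a constant sign. The right side is even in $v$. Hence the odd part of the left side vanishes, and by homogeneity
\[
|v|^2\;v\wedge\frac{\nabla R}{R}=G(v)\;v\wedge\frac{\tilde A\nabla\tilde R}{\tilde R}\qquad\text{for all }v\in\R^d .
\]
The left side is nonzero and $|v|^2$ is irreducible over $\R$, so $|v|^2$ divides $G$. That is, $\tilde A=aI$ with $a>0$. Then $\nabla R/R=\nabla\tilde R/\tilde R$, so the polynomials $R$ and $\tilde R$ are proportional. Therefore $\chi'^2=R/(a\tilde R)$ is a constant $c^2$.

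\emph{Step 2: the drift.} The function $\tilde z\circ\chi$ is an extremal of $(c\tilde f,c\tilde A)$, so we may assume $c=1$. Then $R=a\tilde R$, which reads
\begin{equation}\label{sameV}
|\tilde f|^2+a\kappa\,\dv\tilde f=|f|^2+\kappa\,\dv f+\text{const}.
\end{equation}
Subtracting the two Euler--Lagrange equations gives $(B-\tilde B)v=0$ along the arc. This relation is linear in $v$, so $B=\tilde B$ by Theorem \ref{T1}.

Since $\tilde f$ is real, \eqref{sameV} forces $\deg\tilde f=n$ and $|\tilde F|^2=|F|^2$. So the two equations have the same field $\xi_0$, and $\{v=\tilde F(x)\}$ is an irreducible invariant subset of $Y$ of dimension $d-1$. By \eqref{atinf}, $\tilde f=\pm f+b$ with $\deg b<n$, and the minus sign is possible only in the reversible case. Now \eqref{sameV} and \eqref{koszul} give $b=0$, and then $\pm a\kappa=\kappa$. For $\kappa=0$ this proves (ii). For $\kappa=1$, the sign is plus and $a=1$, which proves (i). \qed

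\subsection{Proof of Theorem \ref{T3}}\label{P3}

Let $\Omega\subset\Theta\times\R^{2d}$ be the open set of $\omega=(\tilde\theta,x,v)$ for which the extremal $z_\omega$ with initial data $(x,v)$ exists on $[0,T]$. Write $z=z_{\omega_0}$. The function $z_\omega(t)$ is jointly analytic. By Theorem \ref{T2}, $z_\omega\not\equiv z$ for $\omega\ne\omega_0$.

\emph{Step 1: the derivative of $\omega\mapsto z_\omega$ at $\omega_0$ is injective.} Suppose that a variation $(\delta f,\delta A,\delta x,\delta v)$ gives $\delta z\equiv0$. Then $\delta x=\delta v=0$. Differentiating the conservation of energy shows that $\delta H=-\frac12v\cdot\delta A\,v-\delta V(x)$ is constant along $(z,\dot z)$. By Theorem \ref{T1}, $\delta A=aI$ for some $a\in\R$. Differentiating \eqref{EL} then shows that
\[
(D\delta f-D\delta f^\top)v+\nabla\Big(f\cdot\delta f+\tfrac12\dv\delta f+\tfrac a2\dv f\Big)
\]
vanishes along $(z,\dot z)$. It has degree at most one in $v$, so it vanishes identically. Thus $\delta f$ is a gradient, and the expression in the large parentheses is constant.

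If $\delta f\ne0$, its leading part is $\nabla\Psi$ for a form $\Psi$ of some degree $k\ge1$. The terms of highest degree give $F\cdot\nabla\Psi=0$. Since $\Psi=r^k\Psi(1,y)$ and $\D r=-r$, this says that $\D\Psi(1,y)=k\Psi(1,y)$ on $Z^+$. By Lemma \ref{L1}, $Z^+$ contains a balance. Expanding there, we find that $k$ is an integer combination of the $\rho_j$, contrary to Lemma \ref{L2}. So $\delta f=0$, and then $a=0$.

\emph{Step 2: sampling.} Let $\Phi(\omega,t)$ be analytic, with $\omega$ in an open subset of $\R^k$, $k<N$. Assume that $\Phi(\omega,\cdot)\not\equiv0$ for every $\omega$. At any zero of $\Phi$, some component satisfies $\partial_t^j\Phi_i=0$ and $\partial_t^{j+1}\Phi_i\ne0$ for some $j\ge0$. By the implicit function theorem, the zero set is covered by countably many smooth graphs $t=t(\omega)$. So the tuples $(t_1,\dots,t_N)$ on which some $\Phi(\omega,\cdot)$ vanishes lie in countably many smooth images of open subsets of $\R^k$. They form a null set.

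Apply this to $z_\omega(t)-z(t)$ on $\Omega\setminus\{\omega_0\}$, and to $\delta z(t)$ on the set of nonzero variations. For almost every tuple, the map
\[
\Pi(\omega)=\big(z_\omega(t_i)-z(t_i)\big)_{i=1}^N
\]
vanishes only at $\omega_0$ and has injective derivative there. This proves (i). It also gives $|\omega-\omega_0|\le C_1|\Pi(\omega)|$ on each compact subset of $\Omega$.

\emph{Step 3: the loss.} Put $\mu=\operatorname{Loss}(h,\tilde\theta)^{1/2}+\eta$. The left side of \eqref{stab} is bounded, so we may assume that $\mu$ is small. Let $\omega=(\tilde\theta,h(0),\dot h(0))$. By Gronwall's inequality, $z_\omega$ exists on $[0,T]$ and $\|z_\omega-h\|_{C^1}\le C_2\mu\le1$. Hence $\omega$ lies in the compact set
\[
\{\omega\in\Omega:\tilde\theta\in\Theta_0,\ \|z_\omega\|_{C^1}\le R_0+1\},
\]
and $|\Pi(\omega)|\le C_3\mu$. Step 2 gives $|\omega-\omega_0|\le C_1C_3\mu$. The map $\omega\mapsto z_\omega\in C^1$ is Lipschitz on compact sets, and \eqref{stab} follows. \qed

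\section{Calculation of the test equations}\label{B}

Let $f=\nabla U$ and $\kappa=E=0$, so that $\ddot x=\nabla V$ with $V=\frac12|\nabla U|^2=r^{2n}\V(u,y)$. Taking $r$ as the independent variable gives
\[
\frac{2V}{1+|x'_r|^2}\,x'_{rr}+(\partial_rV)\,x'_r=\nabla_{x'}V .
\]
Since $\D=-r\,d/dr$, we have $x'_r=(1-\D)y$ and $rx'_{rr}=\D(\D-1)y$. Writing $\nabla$ for $\nabla_y$ from now on, we obtain
\begin{equation}\label{reduced}
\frac{2\V\,\D(\D-1)y}{1+|(\D-1)y|^2}-(2n\V-u\partial_u\V-y\cdot\nabla\V)(\D-1)y=\nabla\V .
\end{equation}
This identity extends to $u=0$ by continuity.

We define two potentials below. They depend on $\rho\in\C^{d-1}$, a cubic form $C(y)$, and $\beta(u)=\beta_2u^2+\beta_3u^3$. Both are polynomials in $x$ of degree $m$, because $m\ge4$, and $\beta$ enters only their lower order terms. In both cases $\V(0,y)=\frac12+O(\|y\|^2)$. So $x=v=e_0$ is a balance, and $(u,y,\D y)$ are local coordinates on $\overline M$ there.

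Replace $(y,C,\beta)$ by $(\delta y,C/\delta,\delta\beta)$. For both potentials, $\V$ becomes a polynomial of the form $\frac12+\delta^2\Phi(u,y)+O(\delta^4)$. Divide \eqref{reduced} by $\delta$. Its linear part is then independent of $\delta$, and its other Taylor coefficients are polynomial in $\delta$. The coefficients of the separatrices are therefore polynomial in $\delta$ as well. At $\delta=0$ the equation is
\begin{equation}\label{limit}
(\D-1)(\D-n)y=\nabla\Phi .
\end{equation}

\noindent\textbf{Type I.} Take
\[
U=r^m\Big(\frac1m+\phi\Big),\qquad\phi=\frac12\sum_j(1-\rho_j)y_j^2+C(y)+\beta(u)y_1 .
\]
Then $F(e_0)=e_0$, and
\[
\partial_rU=r^n(1+m\phi-y\cdot\nabla\phi-u\partial_u\phi),\qquad\nabla_{x'}U=r^n\nabla\phi .
\]
The scaling multiplies $\phi$ by $\delta^2$ and $\nabla\phi$ by $\delta$. Hence
\[
\Phi=\tfrac12|\nabla\phi|^2+m\phi-y\cdot\nabla\phi-u\partial_u\phi .
\]
With $P=(1-\D)y-\nabla\phi$, equation \eqref{limit} is equivalent to $(\D-n)P=(\nabla^2\phi)P$. Writing $\delta_{j1}$ for the Kronecker symbol, we get
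\begin{equation}\label{modelI}
(\D-\rho_j)y_j=-P_j-\partial_jC-\beta\,\delta_{j1},\qquad(\D-\rho_j')P_j=\sum_i(\partial_i\partial_jC)P_i .
\end{equation}

\noindent\textbf{Type II.} Take
\[
U=r^m\big(y_1+\psi(y)\big)-\frac1n\int_0^rt^n\beta(1/t)\,dt,
\]
where $\psi$ vanishes on $y_1=0$ and
\[
\partial_1\psi=\frac12\sum_j(n-\rho_j\rho_j')y_j^2-\frac{n^2}2y_1^2-C(y).
\]
Then $F(e_0)=e_1$, and
\[
\partial_rU=r^n(ny_1-\beta/n+m\psi-y\cdot\nabla\psi),\qquad\nabla_{x'}U=r^n(e_1+\nabla\psi).
\]
The scaling multiplies $\psi$ by $\delta^3$ and $\nabla\psi$ by $\delta^2$. Hence $\Phi=\frac12(ny_1-\beta/n)^2+\partial_1\psi$, and \eqref{limit} is equivalent to
\begin{equation}\label{modelII}
(\D-\rho_j)y_j=-P_j,\qquad(\D-\rho_j')P_j=\partial_jC+\beta\,\delta_{j1}.
\end{equation}

For both types, the eigenvalues at the balance are $1$, $\rho_j$ and $\rho_j'$. For type I, the tangent space of $Z^+$ is $\{u=0,P=0\}$, which carries the eigenvalues $\rho_j$.

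\end{document}
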